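# Optimal Whitewash-Proof Social Norms: When Three Reputations Suffice and What More Can Gain

Claude

*Autonomous unpublished manuscript*

*Abstract*—*Zhang, Park, and van der Schaar designed social norms for online communities with report errors, turnover, and whitewashing by optimizing within particular families of reputation schemes. We ask how much can be gained by allowing every stationary social norm with finitely many reputations, including randomized ones. When the cost-to-benefit ratio is below an explicit bound, we construct a randomized norm with three reputations that strictly outperforms all of their maximum punishment norms, whatever the punishment length. We prove that it is exactly optimal among all norms if and only if the error probability and the whitewashing cost are below explicit thresholds. The optimal welfare then solves a quadratic equation. We also determine what other norms can add as the service benefit $b$ grows with the remaining parameters fixed. The gain is zero, of order $1/b$, of order $(\log b)/b$, or of order $b^{-p}$ for an explicit $p<1$. The last case occurs exactly when the error probability and the discount factor sum to more than one.*

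## I. INTRODUCTION

Members of an online community usually serve strangers whom they will not meet again. A social norm can make such service worthwhile by attaching a reputation to each member and prescribing how each reputation should be treated [3][4]. Enforcement is costly for two reasons. Reports are sometimes wrong, so compliant members get punished. Identities are often cheap, so newcomers must be treated almost as badly as offenders. A community operator would like to know how much of this cost is unavoidable.

Zhang, Park, and van der Schaar [1] (see also [2]) formulated the operator's problem for a fixed discount factor, error probability, and turnover rate. Their analysis centers on maximum punishment schemes, in which every reported deviation leads to the lowest reputation. They solve the problem for two reputations and partly for three. When errors occur and cooperation is sustainable, their general upper bound says only that welfare is below the first best. They study low whitewashing costs numerically. This leaves open how far their norms are from the best possible ones.

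The closest optimality results are due to Friedman and Resnick [5] and Dellarocas [6]. In [5], newcomers pay dues to established members, and no equilibrium does significantly better when the population is large and mistakes are rare. In [6], a seller with noisy ratings faces short-lived buyers, and maximum efficiency does not depend on the length of the history in the seller's profile. Later work has largely addressed very patient agents or restricted schemes. Xiao and van der Schaar [7] approach the first best with nonstationary norms in a finite population as the discount factor tends to one. General bounds relating patience to efficiency and incentives appear in [8][9]. Norms that count defections are analyzed in [10], and stable norms with two reputations are characterized in [11][12]. We know of no earlier exact solution over all reputation schemes for the model of [1] with a positive error probability.

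In that model every agent is both a client and a server. A declined request therefore punishes the client and also excuses the server from work. The operator must decide how to spend these exemptions, and this decision drives our results. Throughout, a norm is stationary and has finitely many reputations. The first two results assume the explicit bound (19) on the cost-to-benefit ratio.

- *Limits of maximum punishment.* A randomized norm with three reputations, which records only the last period, yields strictly higher welfare than every feasible maximum punishment norm of [1] (Proposition 1).

- *Exact optimality.* This norm is optimal among all norms if and only if the error probability and the whitewashing cost satisfy two explicit inequalities (Proposition 2). This gives an exact counterpart of the conclusion of [5] at a fixed error probability, together with the point at which it fails for this norm.

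- *Value of longer histories.* As the service benefit grows with the other parameters fixed, the least welfare loss converges to an explicit constant. We find the order of the largest gain over the three-reputation norm in every regime, and its leading constant in all but one (Proposition 3). In contrast to [6], the gain can be positive.

- *Number of reputations.* In the regime where the gain decays most slowly, obtaining a fixed fraction of it requires a number of reputations that is logarithmic in the benefit (Corollary 1).

Our proofs use continuation payoffs as state variables, following [13]. The treatment of newcomers is the dues idea of [5]. Deferring rewards so that they can absorb later penalties is familiar from dynamic contracting [14].

Section II presents the model, and Section III states the design problem. Section IV gives the exact results. Section V treats longer histories, Section VI gives numerical values, and Section VII concludes.

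## II. MODEL

### A. Repeated Matching Game

We use the game of [1]. There is a continuum of agents. In each period, uniform random matching makes every agent the client in one match and the server in another. The server either fulfills the request ($F$) or declines it ($D$). Fulfilling costs the server $c>0$ and gives the client $b>c$. Declining gives both zero.

The server's action is misreported with probability $\varepsilon\in(0,1/2)$. After each period, a fraction $\alpha\in(0,1)$ of the agents is replaced by newcomers. The discount factor is $\beta\in(0,1)$. An agent can rejoin as a newcomer at a whitewashing cost $c_w\in[0,\infty]$, where $c_w=\infty$ means that whitewashing is impossible. We write

$$\delta=\beta(1-\alpha),\qquad r=(1-\alpha)(1-\varepsilon),\qquad a=(1-\alpha)\varepsilon, \tag{1}$$

so that $\alpha+a+r=1$. We also write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

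### B. Incentive Schemes Based on a General Social Norm

A *social norm* consists of a finite set $\Theta$ of reputations, a distribution $\nu$ of initial reputations, a social strategy $\sigma:\Theta^2\to[0,1]$, and an update rule $\tau$. A match between a server with reputation $\theta$ and a client with reputation $\tilde\theta$ proceeds as follows.

1) The operator prescribes $F$ with probability $\sigma(\theta,\tilde\theta)$ and $D$ otherwise. We set $I=1$ in the first case and $I=0$ in the second.
2) The server observes $(\theta,\tilde\theta,I)$ and acts.
3) The server's new reputation $\theta'$ is drawn from $\tau(\cdot\mid\theta,\tilde\theta,I,\text{report})$.

A *maximum punishment norm* [1] has $\Theta=\{0,\dots,L\}$, a fixed initial reputation, and a deterministic strategy. It sets $\theta'=\min\{\theta+1,L\}$ if the report agrees with the prescription, and $\theta'=0$ otherwise. The shorter and random punishments discussed in [1] are also special cases of our definition.

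## III. PROBLEM FORMULATION

### A. Stationary Distribution of Reputations

Draw $\theta$ and $\tilde\theta$ independently from a distribution $\eta$, and let the server obey the prescription. All probabilities and expectations refer to this experiment.

*Definition 1 (Stationary distribution)* The distribution $\eta$ is stationary if

$$\eta(\cdot)=\alpha\,\nu(\cdot)+(1-\alpha)\Pr(\theta'=\cdot). \tag{2}$$

If a norm has several stationary distributions, the operator may choose one, so we regard $\eta$ as part of the norm.

Let $P(\theta)=\sum_{\tilde\theta}\eta(\tilde\theta)[1-\sigma(\tilde\theta,\theta)]$ be the probability that a client with reputation $\theta$ is declined. The *denial rate* is $\ell=\Pr(I=0)=\mathbb E P(\theta)$, and social welfare is $(b-c)(1-\ell)$. Long-term payoffs are the unique solution of

$$V(\theta)=b[1-P(\theta)]+\mathbb E[-cI+\delta V(\theta')\mid\theta]. \tag{3}$$

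### B. Sustainable and Whitewash-Proof Social Norms

Let $V^F$ and $V^D$ be the expectations of $V(\theta')$ given $(\theta,\tilde\theta,I)$ and the report $F$ or $D$, respectively. Define

$$\Delta=\frac{c}{\delta(1-2\varepsilon)},\qquad R=\delta\varepsilon\Delta,\qquad C=\delta(1-\varepsilon)\Delta=c+R. \tag{4}$$

Choosing $F$ instead of $D$ changes a server's payoff by $\delta(1-2\varepsilon)(V^F-V^D-\Delta)$. The one-shot deviation principle, as in [1, Lemma 2], thus leads to the following conditions.

*Definition 2 (Feasible social norms)* A norm is *sustainable* if, in every match,

$$V^F-V^D\ge\Delta\ \text{ when } I=1,\qquad V^F-V^D\le\Delta\ \text{ when } I=0. \tag{5}$$

It is *whitewash-proof* if

$$\sum_{\tilde\theta}\nu(\tilde\theta)V(\tilde\theta)-V(\theta)\le c_w\quad\text{for all }\theta. \tag{6}$$

It is *feasible* if it has both properties.

For the norms of [1], these are the constraints imposed there.

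*Definition 3 (Single-penalty norms)* A norm is *single-penalty* if $V^D$ is constant on the event $I=1$.

Every maximum punishment norm is single-penalty, since $V^D=V(0)$ when $I=1$.

### C. Social Norm Design Problem

We study

$$U^{\rm opt}=\sup\{(b-c)(1-\ell):\ \ell\text{ is the denial rate of a feasible norm}\}. \tag{7}$$

## IV. ANALYSIS OF OPTIMAL SOCIAL NORMS

### A. Two Constraints on Every Social Norm

Define

$$g(\ell)=r(1-\ell)+\delta\ell,\qquad \psi(\ell,d)=a(1-\ell)(\Delta-d)+\alpha(\Delta-d-c_w)^+. \tag{8}$$

The following lemma summarizes any norm by two numbers in addition to its denial rate.

**Lemma 1.** For every feasible norm with $\ell<1$, there are $d\in[0,(1-\varepsilon)\Delta]$ and $Z\ge0$ such that

$$g(\ell)\,d+(r-\delta)Z\le C\ell \tag{9}$$

and, if $d<(1-\varepsilon)\Delta$,

$$b\ell\ge\psi(\ell,d)-aZ. \tag{10}$$

For a single-penalty norm, $Z=0$.

*Proof*: See Appendix A. ∎

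Inequality (9) is a budget for exemptions, which can be spent in two ways. They can supply a part $d$ of the required payoff gap $\Delta$, which lightens both penalties and newcomers' dues. They can also back a credit, of average size $Z$, that a server forfeits in place of being punished. Inequality (10) says that the remaining penalties and dues must be collected by denying service.

To compare the two uses, let

$$\bar d(\ell)=\frac{C\ell}{g(\ell)},\qquad \Psi(\ell)=\psi(\ell,\bar d(\ell)). \tag{11}$$

On $[0,1]$, the function $\bar d$ increases strictly from $0$ to $(1-\varepsilon)\Delta$. Hence $\Psi$ is nonincreasing. It is also Lipschitz and does not depend on $b$.

Suppose that $d$ and $\bar d(\ell)$ lie on the same side of $\Delta-c_w$. Put $\omega=\alpha$ if both are at most $\Delta-c_w$, and $\omega=0$ if both are at least $\Delta-c_w$. Then

$$\psi(\ell,d)=\Psi(\ell)+[\omega+a(1-\ell)]\,[\bar d(\ell)-d].$$

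Inequality (9) says that $\bar d(\ell)-d\ge(r-\delta)Z/g(\ell)$. Together with (10), this gives

$$\Psi(\ell)-b\ell\le\frac{\lambda(\omega)\,Z}{g(\ell)}, \tag{12}$$

where

$$\lambda(\omega)=a\,g(\ell)-(r-\delta)[\omega+a(1-\ell)]=a\delta-\omega(r-\delta).$$

Equality holds in (12) if it holds in (9) and (10). The coefficient $\lambda(\omega)$ does not depend on $\ell$, and

$$\lambda(0)=a\delta>0,\qquad \lambda(\alpha)=(1-\alpha)(\alpha+\delta)(\varepsilon-\varepsilon_0),\qquad\text{where }\ \varepsilon_0=\frac{\alpha(1-\beta)}{\alpha+\delta}. \tag{13}$$

### B. Ladder Norms

We now construct norms that meet both constraints with equality. A *ladder* has a bad reputation $\mathsf B$, a neutral reputation $\mathsf N$, and good reputations $\mathsf G_0,\dots,\mathsf G_k$. Its parameters are $d\ge0$ and credits $0=x_0\le x_1\le\dots\le x_k$ with $d+x_k<(1-\varepsilon)\Delta$. Put $t=\Delta-d$ and $x_{k+1}=x_k$. We require that the numbers

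$$Q_j=\frac{d+x_j-\delta x_{j+1}}{C-\delta d-\delta x_{j+1}},\qquad j=0,\dots,k, \tag{14}$$

lie in $[0,1]$.

The *next rung* is $\mathsf G_0$ for an agent at $\mathsf B$ or $\mathsf N$, and $\mathsf G_{\min\{j+1,k\}}$ for an agent at $\mathsf G_j$. Reputations are assigned as follows.

1) A newcomer receives $\mathsf N$ with probability $\min\{1,c_w/t\}$, and $\mathsf B$ otherwise.
2) A server told to decline receives $\mathsf N$, whatever the report.
3) A server told to fulfill, with next rung $\mathsf G_i$, receives $\mathsf G_i$ after the report $F$. After the report $D$, it receives $\mathsf N$ with probability $x_i/t$, and $\mathsf B$ otherwise.

Consider the Markov chain in which $\mathsf G_j$ is told to decline with probability $Q_j$, while $\mathsf B$ and $\mathsf N$ are always told to fulfill. The chain restarts with probability $\alpha>0$, so it has a unique stationary distribution $\eta$, which is continuous in the parameters. For a ladder we define

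$$\ell=\sum_j\eta(\mathsf G_j)Q_j,\qquad Z=\sum_j\eta(\mathsf G_j)(1-Q_j)x_{j+1}.$$

The social strategy tells $\mathsf G_j$ to decline a $\mathsf B$-client with probability $Q_j/\eta(\mathsf B)$. It prescribes $F$ in all other cases.

**Lemma 2.** Every ladder has $\eta(\mathsf B)>0$ and satisfies

$$g(\ell)d+(r-\delta)Z=C\ell,\qquad t\,\eta(\mathsf B)=\psi(\ell,d)-aZ. \tag{15}$$

If, in addition,

$$b\ell=t\,\eta(\mathsf B)\qquad\text{and}\qquad \max_jQ_j\le\eta(\mathsf B), \tag{16}$$

then it is a feasible norm with denial rate $\ell$, and (9) and (10) hold with equality.

*Proof*: See Appendix B. ∎

**Lemma 3.** Let $k\ge0$, let $s_k=\delta+\dots+\delta^{k+1}$, and suppose that

$$\frac{\Delta}{b}\le\frac{r^{k+1}}{1+r-r^{k+2}}. \tag{17}$$

Then there is $Q\in(0,1-r)$ such that

$$d=\frac{\delta^kCQ}{1+Qs_k},\qquad x_j=d\sum_{i=1}^j\delta^{-i}\quad(0\le j\le k) \tag{18}$$

define a ladder that satisfies (16), with $Q_j=0$ for $j<k$ and $Q_k=Q<\eta(\mathsf B)$.

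*Proof*: See Appendix B. ∎

### C. A Social Norm with Three Reputations

For $k=0$, condition (17) reads

$$\frac cb\le\delta(1-2\varepsilon)\,\frac{r}{1+r-r^2}. \tag{19}$$

This differs from the sufficient condition for cooperation in [1, Proposition 1(iii)] only by the last factor, which tends to one as $\alpha,\varepsilon\to0$.

Under (19), let $\kappa_0$ be the ladder of Lemma 3 with $k=0$. It has $Z=0$. By Lemma 2, its denial rate is the unique solution $\ell_0\in(0,1)$ of

$$b\ell_0=\Psi(\ell_0),$$

and its parameter is $d_0=\bar d(\ell_0)>0$. We write $U_0=(b-c)(1-\ell_0)$. Since $\Psi$ is nonincreasing, $\ell<\ell_0$ if and only if $\Psi(\ell)-b\ell>0$.

Under $\kappa_0$, a continuing agent's reputation records only its last match as a server. The agent is neutral if it was excused. Otherwise it is good or bad according to the report. A good server is told to decline a bad client with probability $(\Delta-d_0)/[br(1-\ell_0)]$, and all other requests are fulfilled.

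**Proposition 1.** Suppose that (19) holds. Every feasible single-penalty norm has welfare at most $U_0$. Every feasible maximum punishment norm, with any punishment length and initial reputation, has welfare strictly less than $U_0$.

*Proof*: We may assume that $\ell<1$. Since $Z=0$, (9) gives $d\le\bar d(\ell)<(1-\varepsilon)\Delta$. Then (10) gives $b\ell\ge\psi(\ell,d)\ge\Psi(\ell)$, so $\ell\ge\ell_0$.

Suppose that $\ell=\ell_0$. Because $\psi(\ell_0,\cdot)$ is strictly decreasing, $d=d_0>0$, and (9) is an equality. The last paragraph of Appendix A shows that this is impossible for a maximum punishment norm. ∎

### D. Optimal Value of the Design Problem

**Proposition 2.** Suppose that (19) holds. Then $U^{\rm opt}=U_0$ if and only if

$$\varepsilon\le\varepsilon_0=\frac{\alpha(1-\beta)}{\alpha+\beta(1-\alpha)}\qquad\text{and}\qquad c_w\le\Delta-d_0. \tag{20}$$

In that case, the optimal denial rate satisfies

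$$(b\ell_0+\alpha c_w)\,[r(1-\ell_0)+\delta\ell_0]=\Delta\,[\alpha+a(1-\ell_0)]\,[r(1-\ell_0)+\delta\varepsilon\ell_0]. \tag{21}$$

*Proof*: Suppose that (20) holds. By (13), $\lambda(\alpha)\le0$, which forces $r>\delta$. If a feasible norm had $\ell<\ell_0$, then (9) would give

$$d\le\bar d(\ell)<d_0\le\min\{\Delta-c_w,\ (1-\varepsilon)\Delta\}.$$

Thus (12) would apply with $\omega=\alpha$ and yield $\Psi(\ell)-b\ell\le0$, contradicting $\ell<\ell_0$. Hence $U^{\rm opt}=U_0$. Equation (21) is $b\ell_0=\Psi(\ell_0)$ with the denominator cleared.

For the converse, consider ladders with $k=1$ and parameters $(d,x_1)$ near $(d_0,0)$. At $(d_0,0)$, merging $\mathsf G_0$ and $\mathsf G_1$ gives the chain of $\kappa_0$. Therefore $0<Q_0,Q_1<\eta(\mathsf B)$ at this point and nearby.

Let $f(d,x_1)=b\ell-t\eta(\mathsf B)$. When $x_1=0$, (15) gives $d=\bar d(\ell)$ and $f=b\ell-\Psi(\ell)$. So $f(\cdot,0)$ is strictly increasing and vanishes at $d_0$. By continuity and the intermediate value theorem, $f$ has zeros with $x_1>0$ arbitrarily close to $(d_0,0)$. By Lemma 2, each is a feasible ladder with $Z>0$ and with equality in (9) and (10).

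If (20) fails, at least one of the following cases applies.

- Suppose that $c_w>\Delta-d_0$. Close to $(d_0,0)$, both $d$ and $\bar d(\ell)$ exceed $\Delta-c_w$. Hence $\Psi(\ell)-b\ell=\lambda(0)Z/g(\ell)>0$.
- Suppose that $\varepsilon>\varepsilon_0$ and $r\ge\delta$. Then $d\le\bar d(\ell)$, so $\psi(\ell,d)\le\Psi(\ell)+[\alpha+a(1-\ell)][\bar d(\ell)-d]$. Hence $\Psi(\ell)-b\ell\ge\lambda(\alpha)Z/g(\ell)>0$.
- Suppose that $r<\delta$. Then $d\ge\bar d(\ell)$, so $\Psi(\ell)-b\ell\ge aZ>0$.

In each case $\ell<\ell_0$, and so $U^{\rm opt}>U_0$. ∎

The second condition in (20) always holds when whitewashing is free. In that case, under (19), the optimality of $\kappa_0$ is decided by $\varepsilon_0$, which involves neither $b$ nor $c$.

The threshold reflects who bears the penalties. When errors are rare relative to turnover, most penalized agents are newcomers. They have no credit to forfeit, so exemptions are best granted at once. When errors are more frequent, it pays to let established members save up against them.

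## V. EXTENSIONS

### A. Value of Longer Histories

When (20) fails, the gain over $\kappa_0$ is governed by how large $Z$ can be. Inequality (9) does not bound $Z$ if $r\le\delta$, so another argument is needed.

**Lemma 4.** The number $Z$ constructed in the proof of Lemma 1 satisfies, for every integer $k\ge0$,

$$Z\le\frac Cr\left[\frac{\delta^k}{1-\delta}+\ell\sum_{j=0}^{k-1}\Big(\frac\delta r\Big)^j\right]. \tag{22}$$

If the norm has $n$ reputations, then also

$$Z\le\frac{C\ell}{r(1-\delta)}\sum_{j=0}^{n-1}\rho^{\,j},\qquad\text{where }\ \rho=\frac{\delta}{r(1-\delta)}. \tag{23}$$

*Proof*: See Appendix C. ∎

Let $\Gamma=U^{\rm opt}-U_0$, and let

$$\Lambda=\Psi(0)=\frac{\varepsilon c}{\beta(1-2\varepsilon)}+\alpha(\Delta-c_w)^+. \tag{24}$$

In this section, $\lambda$ denotes $\lambda(\alpha)$ if $c_w<\Delta$, and $\lambda(0)$ otherwise.

**Proposition 3.** Fix $c,\alpha,\beta,\varepsilon,c_w$, and let $b\to\infty$. Then $b-c-U^{\rm opt}\to\Lambda$, and the following hold.

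(i) If $c_w<\Delta$ and $\varepsilon\le\varepsilon_0$, then $\Gamma=0$ for all large $b$.

(ii) If $\varepsilon<1-\beta$ and (i) does not apply, then $\displaystyle\Gamma\sim\frac{\lambda C\Lambda}{r(r-\delta)}\cdot\frac1b$.

(iii) If $\varepsilon=1-\beta$, then $\displaystyle\Gamma\sim\frac{R\Lambda}{\ln(1/r)}\cdot\frac{\ln b}{b}$.

(iv) If $\varepsilon>1-\beta$, then $\Gamma$ lies between two positive constant multiples of $b^{-p}$, where

$$p=\frac{\ln[\beta(1-\alpha)]}{\ln[(1-\varepsilon)(1-\alpha)]}\in(0,1).$$

*Proof*: See Appendix D. ∎

Since $\varepsilon_0<1-\beta$, the four cases are disjoint and exhaustive. The first term of $\Lambda$ is the cost of errors and parallels the loss found in [6]. The second is the cost of whitewashing. For comparison, the guarantee in [1, Proposition 1(iii)] allows a loss of $(1-\alpha)\varepsilon(b-c)$, which grows without bound in $b$.

The exponent in (iv) can be read from the ladder (18). An unspent credit grows by a factor of about $1/\delta$ per period, while a run of good reports continues with probability $r$. The top rung carries out all punishments, so it must hold a fraction of order $1/b$ of the population. This allows $r^k$ to be of order $1/b$, and hence first-rung credits of order $\delta^k$, or $b^{-p}$. As $\delta\to1$ we have $p\to0$, and we make no claim that is uniform in the patience of agents.

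### B. Number of Reputations

**Corollary 1.** In case (iv) of Proposition 3, a feasible norm with $n$ reputations has welfare at most $U_0+O(\rho^n/b)$, uniformly in $n$. Consequently, obtaining any fixed positive fraction of $\Gamma$ requires $\Omega(\log b)$ reputations. A ladder with $O(\log b)$ reputations obtains a fraction that is bounded away from zero.

*Proof*: See Appendix D. ∎

By Proposition 1, additional reputations cannot improve on $\kappa_0$ unless the consequence of a reported refusal varies across matches. Lengthening a maximum punishment obtains none of the gain $\Gamma$.

## VI. ILLUSTRATIVE EXAMPLE

We take $b=10$, $c=1$, $\beta=0.8$, and $\alpha=0.1$, as in [1]. The first-best welfare is 9, and $\varepsilon_0\approx0.0244$.

**Rare Errors**: Let $\varepsilon=0.02$. Conditions (19) and (20) hold for $c_w=0$ and for $c_w=1$. Solving (21) gives $U^{\rm opt}\approx8.849$ and $U^{\rm opt}\approx8.937$, respectively. Both values are attained with three reputations.

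**Frequent Errors**: Let $\varepsilon=0.2$ and $c_w=\infty$, which is the default setting of [1]. It lies on the boundary $\varepsilon=1-\beta$. Table 1 compares the resulting welfare levels. For the last row, (9), (10), and (22) with $k=12$ give $10\ell\ge5/12-0.75\ell-0.02311-4\ell$, and hence $\ell\ge0.02668$.

TABLE 1. Social welfare when $\varepsilon=0.2$ and $c_w=\infty$.

| Norm or bound | Welfare |
|---|---|
| Guarantee of [1, Proposition 1(iii)] | 7.380 |
| Best maximum punishment norm with $L=1$ [1, Proposition 4] | 7.672 |
| $\kappa_0$, which exceeds every maximum punishment norm | 8.651 |
| Ladder of Lemma 3 with $k=2$ | 8.669 |
| Upper bound for all feasible norms | 8.760 |

## VII. CONCLUSIONS

We bounded the welfare of every stationary social norm with finitely many reputations in the model of [1]. Under (19), a norm with three reputations improves on all maximum punishment norms, and it is exactly optimal if and only if (20) holds. For large service benefits, we determined the order of the further gain that any norm can achieve. The exact optimum at a fixed $b$ remains open when (19) or (20) fails. Our bounds do not cover norms that vary over time or that hide reputations from their holders.

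## APPENDIX A

## PROOF OF LEMMA 1

Let $V^*=(b-c-R)/(1-\delta)$. For any real $m$, put $u=V-m$ and $\hat d=(1-\delta)(m-V^*+\Delta)$. On the event $I=1$, define

$$x=V^D-m,\qquad y=V^F-m-\Delta.$$

On the event $I=0$, define $w=\mathbb E[u(\theta')\mid\theta,\tilde\theta,I]$. Using $\delta\Delta=c+2R$, $\delta(1-\varepsilon)=\beta r$, and $\delta\varepsilon=\beta a$, we can rewrite (3) as

$$u(\theta)=\Delta-\hat d-bP(\theta)+\mathbb E\big[I\beta(ry+ax)+(1-I)\delta(w-\varepsilon\Delta)\,\big|\,\theta\big]. \tag{25}$$

Let $m_0$ be the least value of $V^D$ over matches with $I=1$ that have positive probability. Such matches exist because $\ell<1$. Choose

$$m=\max\{m_0,\,V^*-\Delta\},\qquad d=\min\{\hat d,\,(1-\varepsilon)\Delta\},\qquad t=\Delta-d,\qquad Z=\mathbb E[Ix^+].$$

Then $d\ge0$ and $t\ge\varepsilon\Delta$. For a single-penalty norm, $x=m_0-m\le0$, so $Z=0$.

By (5), $y\ge x$. If $d>0$, then $m=m_0$, and so $y\ge x\ge0$ almost surely. Whether or not $d>0$, we therefore have

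$$(y+d)^+=d+y^+,\qquad (y+d)^-=y^-. \tag{26}$$

*Proof of (9).* On the event $I=0$, we use $\delta(t-\varepsilon\Delta)=C-\delta d\ge0$, then $\delta<1-\alpha$, and then Jensen's inequality:

$$\begin{aligned}\delta(w-\varepsilon\Delta)^+&\le C-\delta d+\delta(w-t)^+\\&\le C-\delta d+(1-\alpha)(w-t)^+\\&\le C-\delta d+(1-\alpha)\,\mathbb E[(u(\theta')-t)^+\mid\theta,\tilde\theta,I].\end{aligned} \tag{27}$$

Let $W=(1-\alpha)\mathbb E[(1-I)(u(\theta')-t)^+]$. Since $\Delta-\hat d\le t$ and $P\ge0$, (25) and (27) give

$$\mathbb E(u(\theta)-t)^+\le\beta r\,\mathbb E[Iy^+]+\beta aZ+(C-\delta d)\ell+W.$$

For a lower bound, apply (2), dropping the newcomers and the servers with $I=1$ and report $D$. Given $I=1$ and the report $F$, the conditional mean of $u(\theta')-t$ is $y+d$. By Jensen's inequality and (26),

$$\mathbb E(u(\theta)-t)^+\ge r(1-\ell)d+r\,\mathbb E[Iy^+]+W.$$

Combining the two bounds yields

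$$g(\ell)d+(1-\beta)r\,\mathbb E[Iy^+]-\beta aZ\le C\ell.$$

Now $\mathbb E[Iy^+]\ge Z$ and $(1-\beta)r-\beta a=r-\delta$, which proves (9).

*Proof of (10).* If $d<(1-\varepsilon)\Delta$, then $\hat d=d$, and (25) gives

$$\mathbb E(t-u(\theta))^+\le b\ell+\beta\,\mathbb E[I(ry^-+ax^-)]+\delta\,\mathbb E[(1-I)(\varepsilon\Delta-w)^+].$$

Since $m\ge m_0\ge\min V$, condition (6) shows that the mean of $u$ under $\nu$ is at most $c_w$. By (2), Jensen's inequality, and (26),

$$\mathbb E(t-u(\theta))^+\ge\alpha(t-c_w)^++\mathbb E\big[I\big(ry^-+a(t-x)^+\big)\big]+(1-\alpha)\,\mathbb E[(1-I)(t-w)^+].$$

We compare these bounds using $(t-x)^+\ge t-x^++x^-$, $\beta<1$, $\delta<1-\alpha$, and $t\ge\varepsilon\Delta$. The result is

$$b\ell\ge\alpha(t-c_w)^++a(1-\ell)t-aZ,$$

which is (10). ∎

*The equality case used in Proposition 1.* Suppose that a maximum punishment norm has $0<\ell<1$, $0<d<(1-\varepsilon)\Delta$, and equality in (9). Then all three inequalities in (27) are equalities almost surely on the event $I=0$. The first forces $w\ge t$, because $t>\varepsilon\Delta$. The second forces $w\le t$. The third then forces $u(\theta')=t$ almost surely on that event. However, an excused server is misreported with probability $\varepsilon$ and receives reputation $0$. Since $m=m_0=V(0)$, we have $u(0)=0<t$, a contradiction.

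## APPENDIX B

## PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* Stationarity at $\mathsf B$ gives

$$t\,\eta(\mathsf B)=\alpha(t-c_w)^++a[(1-\ell)t-Z],$$

which is the second identity in (15). The right-hand side is positive because $x_k<t$ and $\ell\le1-\alpha$.

Stationarity at the good reputations gives

$$\sum_j\eta(\mathsf G_j)=r(1-\ell),\qquad\sum_j\eta(\mathsf G_j)x_j=rZ. \tag{28}$$

Definition (14) is equivalent to

$$d+x_j=(1-Q_j)\,\delta x_{j+1}+Q_j(C-\delta d). \tag{29}$$

Multiplying (29) by $\eta(\mathsf G_j)$ and summing gives $r(1-\ell)d+rZ=\delta Z+(C-\delta d)\ell$. This is the first identity in (15).

Now assume (16). The strategy is well defined, and under $\eta$ it excuses $\mathsf G_j$ with probability $Q_j$. Hence $\eta$ is stationary for the norm. Moreover, $P(\mathsf B)=\ell/\eta(\mathsf B)=t/b$, and $P=0$ elsewhere.

Take $m=V^*-\Delta+d/(1-\delta)$, so that $\hat d=d$. We claim that

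$$u(\mathsf B)=0,\qquad u(\mathsf N)=t,\qquad u(\mathsf G_j)=\Delta+x_j$$

solves (25). With these values, $x=y=x_i$ for a server whose next rung is $\mathsf G_i$, so $\beta(ry+ax)=\delta x_i$. Also $w=t$, so $\delta(w-\varepsilon\Delta)=C-\delta d$. Equation (25) thus reads $0=t-t$ at $\mathsf B$ and $t=t$ at $\mathsf N$, and it is (29) at $\mathsf G_j$. This proves the claim.

It follows that $V^F-V^D$ equals $\Delta$ when $I=1$ and $0$ when $I=0$, which gives (5). Finally, $u\ge0$ and the mean of $u$ under $\nu$ is $\min\{t,c_w\}$, which gives (6). ∎

*Proof of Lemma 3.* Let $Q\in[0,1-r]$, and define the parameters by (18). Then $\delta x_{j+1}=d+x_j$ for $j<k$, and

$$\delta(d+x_k)=\frac{CQs_k}{1+Qs_k}<C,\qquad d+(1-\delta)x_k=\frac{CQ}{1+Qs_k}.$$

So the parameters define a ladder with $Q_j=0$ for $j<k$ and $Q_k=Q$.

Let $T_j=\sum_{i\ge j}\eta(\mathsf G_i)$. Stationarity gives

$$T_0=r(1-\ell),\qquad T_{j+1}=r(T_j-\ell)\quad(j<k),\qquad \ell=QT_k. \tag{30}$$

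Solving these equations and using (17), we obtain

$$T_k=\frac{r^{k+1}}{1+Q(r+\dots+r^{k+1})}\ge\frac{r^{k+1}}{1+r-r^{k+2}}\ge\frac\Delta b. \tag{31}$$

At $Q=0$, we have $b\ell=0<t\eta(\mathsf B)$. At $Q=1-r$, we have $b\ell\ge(1-r)\Delta>t\eta(\mathsf B)$, because $\eta(\mathsf B)\le\alpha+a=1-r$ and $t<\Delta$. By continuity, $b\ell=t\eta(\mathsf B)$ for some $Q\in(0,1-r)$. For this $Q$, we have $Q/\eta(\mathsf B)=t/(bT_k)<1$. ∎

## APPENDIX C

## PROOF OF LEMMA 4

We keep the notation of Appendix A. Let $z=V-V^*$ and $z^F=V^F-V^*$, and define $\Phi(s)=\mathbb E(z(\theta)-s)^+$ for $s\ge0$. By (2), Jensen's inequality, and $r\le1-\alpha$,

$$\Phi(s)\ge r\,\mathbb E\big[I(z^F-s)^++(1-I)(z(\theta')-s)^+\big]. \tag{32}$$

Since $m+\Delta\ge V^*$, we have $x\le y\le z^F$. Therefore $rZ\le\Phi(0)$.

Equation (3) reads $z(\theta)=-bP(\theta)+\mathbb E[C-cI+\delta z(\theta')\mid\theta]$. In a match with $I=1$, condition (5) shows that the conditional mean of $C-c+\delta z(\theta')$ is at most $R+\delta(z^F-\varepsilon\Delta)=\delta z^F$. Hence

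$$(z(\theta)-\delta s)^+\le\mathbb E\big[I\,\delta(z^F-s)^++(1-I)\big(C+\delta(z(\theta')-s)^+\big)\,\big|\,\theta\big].$$

Taking expectations and using (32) gives

$$\Phi(\delta s)\le\frac\delta r\,\Phi(s)+C\ell. \tag{33}$$

Because $V\le b/(1-\delta)$, we have $z\le\bar z:=C/(1-\delta)$, and so $\Phi(\bar z)=0$. Applying (33) $k$ times gives $\Phi(\delta^k\bar z)\le C\ell\sum_{j<k}(\delta/r)^j$. Since $\Phi(0)\le\delta^k\bar z+\Phi(\delta^k\bar z)$, we obtain (22).

For (23), let $z_1<\dots<z_q$ be the positive values of $z$, where $q\le n$, and let $z_0=0$. Then $\Phi(z_q)=0$. For $j<q$, any value $z>z_j$ is at least $z_{j+1}$, and so

$$z-\delta z_{j+1}\ge(1-\delta)z\ge(1-\delta)(z-z_j).$$

Thus $(1-\delta)\Phi(z_j)\le\Phi(\delta z_{j+1})$. By (33),

$$\Phi(z_j)\le\rho\,\Phi(z_{j+1})+\frac{C\ell}{1-\delta}.$$

Iterating from $j=q-1$ down to $j=0$ proves (23). ∎

## APPENDIX D

## PROOFS OF PROPOSITION 3 AND COROLLARY 1

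Condition (19) holds for large $b$. Since $b\ell_0=\Psi(\ell_0)\le\Lambda$, we have $\ell_0\to0$, $d_0\to0$, and $b-c-U_0\to\Lambda$. Part (i) now follows from Proposition 2.

In the remaining cases, $\lambda>0$ by (13). Fix $h\ge1$, and let $k$ be the largest integer with $r^{k+1}\ge2h\Delta/b$. Put

$$S=\sum_{j=0}^{k-1}(\delta/r)^j,\qquad p=\frac{\ln\delta}{\ln r}.$$

Then $k\sim\ln b/\ln(1/r)$, $r^k\asymp1/b$, and $\delta^k\asymp b^{-p}$, where $\asymp$ denotes equality up to positive constant factors. In particular, $S/b\to0$. Since $\Psi$ is Lipschitz and $\Psi(\ell_0)=b\ell_0$,

$$\Psi(\ell)-b\ell=(b+O(1))(\ell_0-\ell). \tag{34}$$

*Upper bound.* Consider any feasible norm with $\ell\le\ell_0\le\Lambda/b$. By (22), $Z\to0$, and then by (9), $d\to0$. Both limits are uniform over such norms. For large $b$, (12) therefore applies, with $\omega=\alpha$ if $c_w<\Delta$ and $\omega=0$ otherwise. Since $g(\ell)\to r$, (34) gives

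$$(b-c)(\ell_0-\ell)\le(1+o(1))\,\frac{\lambda Z}{r}. \tag{35}$$

Using (22) again, we obtain

$$\Gamma\le(1+o(1))\,\frac{\lambda C}{r^2}\left[\frac{\Lambda S}{b}+\frac{\delta^k}{1-\delta}\right]. \tag{36}$$

*Lower bound.* Our choice of $k$ satisfies (17), so we can take the ladder of Lemma 3. It has $b\ell=\psi(\ell,d)-aZ\le\Lambda\le\Delta$. By (31), $T_k\ge r^{k+1}/2\ge h\Delta/b$, and so $Q=\ell/T_k\le1/h$. From (18) and (28),

$$rZ=d\sum_{i=1}^k\delta^{-i}T_i.$$

By (30), $r^{i-k}T_k\le T_i\le r^i$. The upper estimate and $d\le C\delta^k$ give $rZ\le Ck\max\{\delta,r\}^k\to0$. Since also $d\to0$ and $\ell\to0$, we have $b\ell\to\Lambda$. The lower estimate gives

$$rZ\ge\frac{CQT_k\,S}{1+Qs_k}\ge\frac{C\ell S}{1+\delta/[h(1-\delta)]}.$$

For this ladder, (12) is an equality when $b$ is large. By (34),

$$\Gamma\ge(b-c)(\ell_0-\ell)\ge\frac{1-o(1)}{1+\delta/[h(1-\delta)]}\cdot\frac{\lambda C\Lambda S}{r^2b}. \tag{37}$$

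*The three cases.* The sign of $r-\delta$ is that of $1-\beta-\varepsilon$.

- If $r>\delta$, then $S\to r/(r-\delta)$ and $\delta^k=o(1/b)$. Letting $b\to\infty$ and then $h\to\infty$ in (36) and (37) proves (ii).
- If $r=\delta$, then $S=k$, $\delta^k=O(1/b)$, and $\lambda C/r^2=aC/r=R$. The same limits prove (iii).
- If $r<\delta$, then $S/b\asymp\delta^k\asymp b^{-p}$. Taking $h=1$ proves (iv).

In all cases $\Gamma\to0$, so $b-c-U^{\rm opt}\to\Lambda$. ∎

*Proof of Corollary 1.* Here $\rho>1$. A norm with $\ell>\ell_0$ has welfare below $U_0$. For a norm with $\ell\le\ell_0$, (23) and (35) bound the gain over $U_0$ by $O(\rho^n/b)$. A gain of order $b^{-p}$ therefore requires $n\ge(1-p)\ln b/\ln\rho-O(1)$. The ladder in (37) with $h=1$ has $k+3=O(\log b)$ reputations and a gain of order $b^{-p}$. ∎
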